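# Constant Service Times Can Break the Mean-Field Analysis of Distributed JIQ-Po$d$, Even with Two Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field analyses of load balancing assume that the servers of a large system are independent in steady state. We prove that this can fail for JIQ-Po$d$, the hybrid of distributed Join-the-Idle-Queue and Power-of-$d$-Choices, when servers are FIFO and all tasks have the same size. For every $d\ge2$ and every sufficiently large number $r$ of servers per scheduler, there is an interval of subcritical loads on which two given servers stay correlated as the system grows. The cause is a spontaneous oscillation whose period is close to one service time. We determine its onset asymptotically in $r$. For $d=2$, it occurs at the load $1-(1+o(1))(24\pi^4r^4)^{-1/5}$.

## I. INTRODUCTION

### A. Motivation

In distributed Join-the-Idle-Queue (JIQ) [2], each of many schedulers keeps a list of idle servers, called an I-queue. Wang, Feng and Cheng [1] proposed JIQ-Po$d$, in which a scheduler with an empty list falls back on Power-of-$d$-Choices (Po$d$). For exponential service times, they expressed its performance through one number, the fraction $\hat p_0$ of empty I-queues.

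Their derivation assumes that the servers are asymptotically independent. They identify global convergence of the mean-field equations as the nonstandard step in justifying this.

The equation for $\hat p_0$ involves the service time only through its mean, and the original analysis of JIQ [2] allowed general service times. It is therefore natural to expect the method to apply to every service distribution. Mitzenmacher [3] lists the analysis of JIQ with general service as an open problem. We show that for JIQ-Po$d$ the expectation is false, already for constant service times.

### B. Contributions

Our first result locates an instability. When $r$ is large, the mean-field equilibrium loses linear stability at a load $\lambda_c$ with $1-\lambda_c$ of order $r^{-(d+2)/(d+3)}$. We compute the leading constant.

Our main result concerns the stochastic system. For loads in an interval just above $\lambda_c$, the stationary fraction of empty I-queues does not converge to $\hat p_0$, and the servers are not asymptotically independent. Linear instability alone would not give this, since a system can keep returning to an unstable equilibrium. We show that it is captured by an oscillation and stays there for an exponentially long time.

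The mechanism uses both halves of the algorithm. A busy server finishes its tasks at a fixed phase modulo one, and only idle periods shift this phase. The I-queues make idle periods short, so a bunch of servers with similar phases disperses very slowly. Comparing queue lengths makes a server's chance of becoming idle depend slightly on its phase, and this reinforces the bunch.

### C. Related Work

Bramson, Lu and Prabhakar [4] formulated asymptotic independence as an ansatz for randomized load balancing with general service times. For Po$d$ with FIFO service, they proved it when the hazard rate is decreasing or the load is small [5]. Van Houdt [6] proved global attraction for a class of models with hyperexponential sizes. Hellemans and Van Houdt [7] used the ansatz to analyze Po$d$ with a memory of idle servers. For centralized JIQ, the large-system limit was established by Stolyar [8] for exponential service, and by Foss and Stolyar [9] for general service at loads below $1/2$.

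Mean-field oscillations are known elsewhere, for example in backoff protocols [10]. Stale queue information causes herding in load balancing [11], but all information in our model is current. A close precedent is the closed multiclass priority network of Rybko, Shlosman and Vladimirov [12]. They prove that its equilibrium is not a global attractor, and leave open the stronger statement about stationary distributions. We know of no earlier proof that asymptotic independence fails for a JIQ algorithm.

We use two classical ideas: the Hopf normal form, as developed for Volterra equations in [13], and the Freidlin–Wentzell comparison of escape costs [14].

### D. Organization of the Paper

Section II gives the model and the theorems. Section III studies the mean-field equations, and Section IV transfers the conclusions to the finite system. Section V concludes. Supporting proofs are in the Appendix.

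## II. SYSTEM MODEL AND MAIN RESULTS

### A. Distributed JIQ-Po$d$ Algorithm

There are $N$ servers and $N/r$ schedulers. The integers $r$ and $d\ge2$ and the load $\lambda=1-\varepsilon<1$ stay fixed as $N\to\infty$.

- *Arrivals.* Tasks form a Poisson process of rate $\lambda N$. Each visits a uniformly chosen scheduler.
- *Schedulers.* A scheduler with a nonempty I-queue assigns the task to a uniformly chosen server on it. Otherwise it probes $d$ independent uniform servers and picks one with the fewest tasks, breaking ties uniformly.
- *Servers.* Service is FIFO and **every task takes one unit of time**. A server that becomes idle joins a uniformly chosen I-queue. It leaves that I-queue when it receives a task, by a delete request if necessary.

Apart from the service times, this is the model of [1]. Let $X_i$ be the number of tasks at server $i$. Let $s_n^N$ be the fraction of servers with at least $n$ tasks, and $p_j^N$ the fraction of I-queues of size $j$.

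**Lemma 1.** The system has a unique stationary distribution. Under it, $\mathbb E s_1^N=\lambda$ and $\mathbb EX_1\le1+3/(2\varepsilon)$.

*Proof:* See Appendix A. ∎

### B. The Mean-Field Prediction

The prediction of [1, Theorem 3] for the I-queues is
$$\hat p_j=\hat p_0\prod_{i=1}^j\frac{r\hat\gamma}{r\lambda+i\hat\delta},\qquad b=\lambda\hat p_0,\quad \hat\gamma=\lambda-\lambda^db,\quad\hat\delta=b\,\frac{1-\lambda^d}{\varepsilon},\tag{1}$$
where $\hat p_0$ makes the $\hat p_j$ sum to one. Such a value exists, because the sum tends to $0$ with $\hat p_0$ and exceeds $1$ at $\hat p_0=1$. It is unique by Lemma 3 below, and hence continuous in $\lambda$. Flow balance shows that $\hat p$ has mean $\hat m=r\varepsilon$.

### C. Main Results

**Theorem 1.** Fix $d\ge2$. For every sufficiently large $r$ there are loads $\lambda_c<\lambda_c'<1$, with
$$1-\lambda_c\sim\Big(\frac{d-1}{6\pi^42^d}\Big)^{1/(d+3)}r^{-(d+2)/(d+3)}\qquad(r\to\infty),$$
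such that the following hold in steady state for every $\lambda\in(\lambda_c,\lambda_c')$.

(a) The servers are not asymptotically independent:
$$\liminf_{N\to\infty}\big[\mathbb P(X_1=X_2=0)-\mathbb P(X_1=0)\,\mathbb P(X_2=0)\big]>0 .$$

(b) There is $\zeta>0$ such that
$$\lim_{T\to\infty}\limsup_{N\to\infty}\mathbb P\big(|p_0^N(t)/\hat p_0-1|\le\zeta\text{ for all }t\in[0,T]\big)=0 .$$

Linear instability, defined in Section III-C, holds on a wider range. Put
$$\Theta=\frac{d-1}{6\pi^4\,2^d\,r^{d+2}\varepsilon^{d+3}} .$$

**Theorem 2.** For $d\ge2$ and $\iota\in(0,1/2)$ there is $m_0$ with the following property. If $r\varepsilon\ge m_0$, the mean-field equilibrium is linearly stable when $1/2\le\Theta\le1-\iota$, and linearly unstable when $\Theta\ge1+\iota$.

*Remark 1:* The threshold requires a very large ratio $r$. For $d=2$ it is $r\sim24\pi^4\hat m^5$. The theorems limit the scope of the method in [1]. They do not contradict its formulas for exponential service.

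## III. MEAN-FIELD ANALYSIS

We treat the I-queues and the servers as two input–output maps and then close the loop.

Write $\|h\|_t=\sup_{u\le t}e^{-(t-u)/4}|h(u)|$. Consider a causal, time-invariant map $F$ of a small bounded perturbation $h$ of a constant input. We call $F$ *regular* if

- $|F[h](t)-F[h'](t)|\le C\|h-h'\|_t$, and
- $F$ has a third-order Taylor expansion with remainder $O(\|h\|_\infty^4)$, whose $k$-linear terms at time $t$ are bounded by $C\prod_i\|h_i\|_t$.

The *symbol* of $F$ is the factor by which its linear term multiplies $e^{zt}$, for $\operatorname{Re}z\ge-1/4$.

Unless we fix $r$, asymptotic notation refers to $\hat m\to\infty$ with $\Theta\ge1/2$, and constants depend only on $d$. In this regime $\varepsilon=O(\hat m^{-d-2})$. We set
$$K=rb^2,\qquad C_d=(d-1)2^{2-d}.$$

### A. The I-Queues

Let $\gamma(t)$ be the rate, per server, at which servers become idle. Let $\delta(t)$ be the rate at which a given idle server is taken by a probe.

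We also include a control $\chi(t)$, which is zero in the real system. It changes the arrival rate at each nonempty scheduler to $r(\lambda+\chi)$ and keeps the total rate unchanged. With $P_j=\sum_{i\ge j}p_i$, the equations are
$$\dot P_j=r\gamma p_{j-1}-(r\lambda+r\chi+j\delta)p_j,\qquad j\ge1.\tag{2}$$
The output is $\tilde\beta=\lambda-(\lambda+\chi)(1-p_0)$, the rate per server of tasks that meet an empty I-queue.

Let $m$ be the mean of $p$, let $W$ be its variance minus its mean, and let $U=(\dot W+2\delta W)/(2r)$. The first two moments of (2) give
$$\dot m=r(\gamma-\lambda+\tilde\beta)-\delta m,\qquad U=\lambda-\tilde\beta-(\tilde\beta+\chi)m.\tag{3}$$

The law $\hat p$ is log-concave, so its variance is at most $\hat m(\hat m+1)$. Hence $\hat U=O(b\hat m\varepsilon)$, and (3) gives $b(1+\hat m)=1+O(\varepsilon)$. It follows that
$$b\sim1/\hat m,\qquad\varepsilon\sim b/K,\qquad C_dKb^{d+1}=24\pi^4\Theta\,(1+O(b)).\tag{4}$$
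In particular $1/K=O(b^{d+1})$. If $J$ has law $\hat p$, then by (1) the variable $bJ$ converges, with all its moments, to a unit exponential.

**Lemma 2.** For real inputs near $(\hat\gamma,\hat\delta,0)$, equation (2) has exactly one solution on $(-\infty,t]$ with bounded mean. For fixed $r$, the outputs $\tilde\beta,m,W$ are regular, also when composed with regular inputs. Their Taylor terms are continuous in $\lambda$. Moreover:

(i) For $k\le3$, the order-$k$ term of $W$ is $O(b^{-2k-1})$ on inputs bounded by one.

(ii) The symbol of $W$ with respect to $\gamma$ is $2b^{-3}(1+o(1)+O(|z|/K))$. The symbols of $W$ and $\tilde\beta$ with respect to $\delta$ are $O(1/(Kb^2))$ and $O(1/(Kb))$, respectively.

(iii) For each $c_0>0$, the symbol of $\tilde\beta$ with respect to $\gamma$ has modulus at most $1-c(c_0)<1$ when $\operatorname{Re}z\ge0$ and $|z|\ge c_0K$.

*Proof:* The difference $x$ of two solutions satisfies $\dot x=\mathcal Ax$, where $x_0=0$ and
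$$(\mathcal Ax)_j=r\gamma(x_{j-1}-x_j)-(r\lambda+r\chi+j\delta)(x_j-x_{j+1}).$$
The off-diagonal entries are nonnegative. The column sums are $-\delta$ for $j\ge2$ and $-\delta-r(\lambda+\chi)$ for $j=1$. So $\|x\|_1$ decays at rate at least $\delta$, which gives uniqueness. There is no flux from infinity, because $jP_j$ is bounded and tends to zero.

Now use the norm $\sum_je^{\theta j}|x_j|$ with $b/10\le\theta\le b/2$. At equilibrium the weighted column sums are at most
$$r(e^\theta-1)(\hat\gamma-\lambda e^{-\theta})\le-cK .$$
The same holds for nearby inputs. Starting the chain in the remote past therefore gives existence and the Lipschitz bound.

For $x=P-\hat P$, with $\mathcal A$ frozen at equilibrium, the source term is
$$r(\gamma-\hat\gamma)p_{j-1}-\big(r\chi+j(\delta-\hat\delta)\big)p_j,\qquad p_j=\hat p_j+x_j-x_{j+1}.$$
The norm of $\hat p$ at $\theta=b/2$ is $O(1)$. Multiplication by $j$ costs $O(1/b)$ if we lower $\theta$ by $b/10$. Each Picard iteration therefore costs $O(r/K)=O(b^{-2})$ and forgets the past at rate $cK\gg1$.

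Three iterations give the Taylor terms. The same estimate with the time-dependent $\mathcal A$ bounds the remainder, and it gives continuity in $\lambda$. Passing from $x$ to $W$ costs $O(1/b)$. This proves regularity, (i), and the bounds for $\delta$.

A constant change of $\gamma$ tilts $\hat p$ exponentially. So $\hat\gamma\,\partial W/\partial\gamma$ is the third cumulant of $J$ minus the second, which is $(2+o(1))b^{-3}$. The resolvent identity bounds the change from $0$ to $z$ by $O(b^{-3}|z|/K)$. This proves (ii).

The equilibrium chain $J_t$ is reversible. The impulse response of $m$ to $\gamma$ is $-\hat\gamma^{-1}\frac d{dt}\operatorname{Cov}(J_0,J_t)$, so it equals $r\int e^{-xt}\nu(dx)$ for a probability measure $\nu$. By the decay estimate, $\nu$ is supported on $[cK,\infty)$. Also
$$\int x^{-1}\nu(dx)=\operatorname{Var}J/(r\hat\gamma)\sim1/K .$$
Hence $\nu[0,2K]$ is bounded below. By (3), the symbol in (iii) is $-\int\frac{x-\hat\delta}{x+z}\,\nu(dx)$, and (iii) follows. ∎

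The next lemma covers the case in which the idle fraction is held at $\varepsilon$. It holds for all parameters.

**Lemma 3.** Suppose $\chi=0$, $\gamma=\lambda-\lambda^{d+1}p_0$ and $\delta=\lambda p_0(1-\lambda^d)/\varepsilon$. Then every solution of (2) with bounded mean satisfies
$$\tfrac d{dt}\|P-\hat P\|_1\le-\delta\|P-\hat P\|_1 .$$

*Proof:* With $x=P-\hat P$ and the time-dependent $\mathcal A$,
$$\dot x_j=(\mathcal Ax)_j+x_1\big[r\lambda^{d+1}\hat p_{j-1}+\lambda\varepsilon^{-1}(1-\lambda^d)\,j\hat p_j\big].$$
The brackets are nonnegative and sum to $r\lambda$. Every column sum is now $-\delta$. ∎

### B. The Servers

The input is the rate $\beta(t)$, per server, of tasks assigned by probing. Busy periods begin at rate $\alpha$, and a server with $n\ge1$ tasks receives tasks at rate $\beta_n$, where
$$\alpha=\lambda-\beta s_1^d,\qquad\beta_n=\beta\sum_{i=0}^{d-1}s_n^is_{n+1}^{d-1-i},\qquad\delta=\beta\sum_{i=0}^{d-1}s_1^i.\tag{5}$$
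Put $\beta_n=0$ for $n\le0$.

A busy period that began at $u$ and has received $j$ further tasks holds $j+1-\lfloor t-u\rfloor$ tasks at time $t$, as long as this number is positive. Let $\pi_j(u,t)$ be the law of the pure birth process that starts from $0$ at time $u$ and leaves $j$ at rate $\beta_{j+1-\lfloor t-u\rfloor}(t)$. The server equations are (5) and
$$s_n(t)=\int_{-\infty}^t\alpha(u)\sum_{j\ge n-1+\lfloor t-u\rfloor}\pi_j(u,t)\,du,\qquad\gamma=\alpha-\dot s_1.\tag{6}$$

Let $Q=\sum_{n\ge2}s_n$ be the number of waiting tasks per server. Services start at rate $\lambda-\dot Q$ and last one unit, so
$$1-s_1(t)=\varepsilon+Q(t)-Q(t-1).\tag{7}$$

**Lemma 4.** There is $b_0>0$ such that (5) and (6) have a unique solution with $|s_n|\le2$ for every complex input with $\|\beta\|_\infty<b_0$. The outputs $s_1,\gamma,\delta,Q,\dot Q$ are bounded, holomorphic in $\beta$, and regular. At $\beta\equiv b$, the symbols $\Psi$ of $Q$, $G=z\Psi$ of $\dot Q$, and $g$ of $\gamma$ satisfy, uniformly in $z$,
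$$\Psi=\int_0^1(1-u)e^{-zu}du+O(b),\qquad G=1-\frac{1-e^{-z}}z+O(b),\qquad g=-1+(1-e^{-z})G+O(b).\tag{8}$$

*Proof:* We have $\gamma(t)=\sum_j\alpha(t-j-1)\pi_j(t-j-1,t)$, and the rate of service starts is $\sum_{0\le i\le j}\alpha(t-i)\pi_j(t-i,t)$. In these series and in (6), $\pi_j(u,t)$ occurs only with $t-u\le j+1$.

Let $B=\sup|\beta_n|=O(\|\beta\|_\infty)$. Integrating over the $j$ birth times gives
$$|\pi_j(u,t)|\le e^{B(j+1)}\frac{(B(j+1))^j}{j!}\le e^B(CB)^j .$$
Similarly, the $j$th term of each series has Lipschitz constant $O((j+1)^2(Cb_0)^{(j-1)^+})$ in $(\alpha,\beta_n)$. It depends only on the last $j+1$ units of time.

A change in $s$ changes $\alpha$ and $\beta_n$ by a factor $O(b_0)$. So (6) is a contraction on $\{|s_n|\le2\}$, both in the supremum norm and with the weight $e^{-(t-u)}$. Its fixed point is holomorphic and is Lipschitz for this weight.

By Cauchy's estimates, a $k$-linear term evaluated on inputs supported in unit intervals at lags $i_1,\dots,i_k$ is $O(e^{-\max_l i_l})$. Summing over the lags gives regularity.

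At $\beta=0$ the linear term of $Q$ is $\lambda^d\int_0^1(1-u)\beta(t-u)\,du$. Moving to $\beta\equiv b$ changes the linear terms of $Q$ and $\dot Q$ by $O(b)$. The formula for $g$ follows from (5), (6) and (7). ∎

The next lemma identifies the source of the instability, which is the imaginary term in (9).

**Lemma 5.** There are real numbers $G_*=1+O(b)$ and $A=C_db^d(1+O(b))$ such that, uniformly in $\omega\in2\pi\mathbb Z\setminus\{0\}$,
$$\frac{G_*}{G(i\omega)}=1-\frac A{\omega^2}+\frac{iAb}{\omega^3}+O(b^{d+2}).\tag{9}$$
If $k$, $l$ and $k+l$ are nonzero integers, the bilinear term of $Q$ on $(e^{2\pi ikt},e^{2\pi ilt})$ is $O(b^{d-1})$.

*Proof:* Let $\beta$ have period one and $\|\beta\|_\infty\le2b$. We use probabilistic language. The identities extend to complex $\beta$ by analyticity, and the bounds follow from the series above.

All outputs have period one. So (7) gives $s_1\equiv\lambda$ and $\gamma=\lambda-\lambda^d\beta$. Put $\kappa=\exp(-\int_0^1\beta_1)$. A service that starts with no task waiting ends the busy period with probability $\kappa$, whatever its starting time. Such starts therefore occur at rate $\gamma/\kappa$. If $\phi$ is the rate of all other starts, then
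$$\dot Q=\lambda-\gamma/\kappa-\phi.\tag{10}$$

For $n\ge2$ we have $s_n=O(b)$, and hence $\beta_n=O(b^d)$. Thus $\phi$ and $Q-s_2$ are $O(b^{d+1})$. It follows that
$$\beta_2=R(Q)\beta_1+O(b^{2d}),\qquad R(q)=q^{d-1}\frac{\lambda-q}{\lambda^d-q^d}.$$

Busy periods in which two arrivals each find at least two tasks contribute $O(b^{2d+1})$ to $\phi$. The rest of $\phi(t)=\phi(t+1)$ comes from services that start at $t$ with no task waiting and then see two arrivals. Therefore
$$\phi(t)=\frac{\gamma(t)}\kappa\int_t^{t+1}R(Q(u))\,\beta_1(u)\Big(1-e^{-\int_t^u\beta_1}\Big)du+O(b^{2d+1}).$$

Differentiate at $\beta\equiv b$ in the direction $e^{i\omega t}$. The error becomes $O(b^{2d})$ by Cauchy's estimate. The other contributions are as follows.

- The derivative of $\kappa$ is zero.
- With $R(Q)$ frozen, the integral equals $R(\hat Q)(\kappa-1-\log\kappa)$, whose derivative is also zero.
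- The factor $\gamma$ contributes a real number of size $O(b^{d+1})$ that does not depend on $\omega$.
- With $b_1$ the equilibrium value of $\beta_1$, the factor $R(Q)$ contributes
$$\frac{\hat\gamma}\kappa R'(\hat Q)\frac{G(i\omega)}{i\omega}\int_0^1e^{i\omega u}b_1(1-e^{-b_1u})\,du=\frac{A\,G(i\omega)}{i\omega(i\omega-b_1)},$$
where $A=\hat\gamma\kappa^{-1}R'(\hat Q)\,b_1(1-e^{-b_1})$.

Since $b_1=b+O(b^2)$ and $\hat Q=b/2+O(b^2)$, the number $A$ has the stated size. Now (10) gives
$$G(i\omega)\Big(1-\frac A{\omega^2+ib_1\omega}\Big)=G_*+O(b^{2d})$$
for a real $G_*=1+O(b)$. This is (9), because $2d\ge d+2$.

For the last claim, $\kappa$ is invariant under time shifts and $\gamma$ is affine in $\beta$. So $\gamma/\kappa$ has no bilinear term at the given frequencies. That of $\phi$ is $O(b^{d-1})$ by Cauchy's estimate. ∎

### C. The Stability Threshold

Feed $\beta=b(1+v)$ to the servers, and feed their outputs $\gamma,\delta$ to the I-queues. Define $\Phi[v,\chi]=\tilde\beta/b-1$. The mean-field equation is
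$$v=\Phi[v,0],$$
and $v=0$ is the equilibrium (1). Let $\Delta(z)$ be the symbol of $v-\Phi[v,0]$. The equilibrium is *linearly stable* if $\Delta$ has no zero with $\operatorname{Re}z\ge0$. It is *linearly unstable* if $\Delta$ has a zero with $\operatorname{Re}z>0$.

We compute with a transform of the residual $e=v-\Phi[v,\chi]$. By (3), (5) and (6), the function $f=r(1-s_1)-m$ satisfies $\dot f+\delta f=rbe$. The second identity in (3) then gives
$$\mathcal F:=rb(1-s_1)-b\,\frac{\lambda-\beta-U}{\beta+\chi}=bf+\frac{b^2(1+m)}{\beta+\chi}\,e.\tag{11}$$
So the symbol of $\mathcal F$ with respect to $v$ is $D=H\Delta$, where
$$H(z)=\frac K{z+\hat\delta}+b(1+\hat m).$$
The factor $H$ has no zero with $\operatorname{Re}z>-\hat\delta$.

For $\chi=0$, equation (7) gives
$$\mathcal F=\text{const}+rb\,[Q(t)-Q(t-1)]-\frac{\lambda-U}{1+v}.\tag{12}$$
Lemma 2(ii) and (4) now yield
$$D(z)=K(1-e^{-z})\Psi(z)+1+\frac zK\Big(g(z)+o(1)+O\big(|z|/K\big)\Big)+O(b/K).\tag{13}$$

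**Proposition 1.** The function $\Delta$ has a simple zero $z_*=2\pi i\,(1-(1+o(1))/K)$, and
$$\operatorname{Re}z_*=\frac{6\pi^2}{K^2}\big(\Theta-1+o(\Theta)\big).$$
If $\Theta\le2$, then $\Delta$ has no zero with $\operatorname{Re}z\ge0$ other than possibly $z_*$ and $\bar z_*$.

Theorem 2 follows at once.

*Proof:* Fix a small $c_0$ and let $\operatorname{Re}z\ge0$. If $|z|\ge c_0K$, then $|g|\le1+o(1)$ by (8). By Lemma 2(ii) and (iii), the symbol of $\Phi$ has modulus below one, so $z$ is not a zero.

Let $|z|\le c_0K$. The integral in (8) has no zero in the closed right half-plane, because $|1-e^{-z}|<|z|$ there for $z\ne0$. Hence $|\Psi|\asymp1/(1+|z|)$. By (13), any zero has the form
$$z=i\omega+\xi,\qquad\omega=2\pi k,\qquad|\xi|\le C(1+|\omega|)/K .$$

For $k=0$ we have $D=K\xi/2+1+o(1)$, which does not vanish when $\operatorname{Re}\xi\ge0$. For $k=1$ we have $D=K\xi/(2\pi i)+1+o(1)$ on the whole disc. Rouché's theorem gives exactly one zero $z_*$ in that disc.

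Consider any zero of this form with $k\neq0$. Let $\rho$ stand for terms of size $o(1)+O(|\omega|/K)$. By (8) and (13),
$$(1-e^{-z})\,G(z)=-\frac zK\Big(1-\frac{i\omega}K(1+\rho)\Big).$$
This identity, together with Cauchy's estimate for the $O(b)$ term of $G$, gives
$$\frac z{i\omega}=1-\frac1K+O\Big(\frac{b|\omega|}K\Big),\qquad G(z)=G(i\omega)+\frac1K+O\Big(\frac{b|\omega|}K\Big).\tag{14}$$
Therefore
$$e^{-z}=1+\frac{i\omega}{KG(i\omega)}\Big(1-\frac2K-\frac{i\omega}K(1+\rho)\Big).$$
Take squared moduli and use (9) and (4):
$$|e^{-z}|^2-1=\frac{3\omega^2}{K^2}(1+\rho)-\frac{2\omega}K(1+\rho)\operatorname{Im}\frac1{G(i\omega)}=\frac{3\omega^2}{K^2}\Big(1-\frac\Theta{k^4}+\rho\,\Theta\Big).$$
For $k=1$ this is the stated formula. For $|k|\ge2$, $\Theta\le2$ and small $c_0$, the right side is positive, which forces $\operatorname{Re}z<0$. ∎

### D. The Oscillation

Take $r$ large. The loads with $1/2\le\Theta\le2$ form an interval on which $\operatorname{Re}z_*$ is continuous and passes from negative to positive. Let $\lambda_c$ be its largest zero there. At $\lambda_c$ we have $\Theta=1+o(1)$, which is the asymptotic formula in Theorem 1.

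Fix $r$ for the moment, let $\lambda\ge\lambda_c$ be close to $\lambda_c$, and write $z_*=\sigma+i\omega_*$. By construction, the linear term $\Phi_1$ of $\Phi[\cdot,0]$ is convolution with a function that has an exponential moment. For small $\theta>0$, the only zeros of $\Delta$ with $\operatorname{Re}z\ge-\theta$ are $z_*$ and $\bar z_*$.

By the Paley–Wiener theorem [15, Chs. 2 and 7], $1/\Delta$ minus its two polar parts is the Laplace transform of a finite measure $\varrho$ on $[0,\infty)$ with an exponential moment. This measure is continuous in $\lambda$. Thus, if $v$ vanishes for $t<0$ and $F=v-\Phi_1v$, then
$$v=y+\bar y+\varrho*F,\qquad\dot y=z_*y+F/\Delta'(z_*),\tag{15}$$
with $y=0$ for $t\le0$.

Put $e=v-\Phi[v,0]$. Let $L(t)$ and $E(t)$ be the suprema over $(-\infty,t]$ of $\max(|v|,|y|)$ and of $|e|$, respectively.

**Lemma 6.** There are $v_*>0$, a polynomial $w=y+O(|y|^2)$ in $(y,\bar y)$, and a number $c_1$ continuous in $\lambda$, with the following property. Whenever (15) holds and $L\le v_*$,
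$$\dot w=z_*w+c_1|w|^2w+e/\Delta'(z_*)+O(L^4+\sigma L^2+LE).\tag{16}$$
The constants depend on $r$ but not on $\lambda$ near $\lambda_c$.

*Proof:* See Appendix B. ∎

**Lemma 7.** For large $r$, we have $\operatorname{Re}c_1<0$ at $\lambda_c$.

*Proof:* For small real $h$, take
$$v=h^2v_0+2\operatorname{Re}\big(he^{z_*t}+h^2v_2e^{2z_*t}+h^3v_3e^{3z_*t}\big).$$
Since $\Delta$ does not vanish at $0$, $2z_*$ or $3z_*$, we can choose $v_0,v_2,v_3$ so that
$$e=-2h^3\operatorname{Re}(\ell e^{z_*t})+O(h^4)$$
for some $\ell$. By Fourier series, (15) holds with a periodic $y=he^{z_*t}+O(h^2)$. The first harmonic of (16) then gives
$$c_1=\frac{\ell}{\Delta'(z_*)}=\frac{H(z_*)\,\ell}{D'(z_*)} .$$
By (11), $\mathcal F=-2h^3\operatorname{Re}(H(z_*)\ell e^{z_*t})+O(h^4)$. We may therefore read off $H(z_*)\ell$ from (12).

Now let $r\to\infty$, so that $1/K\asymp b^{d+1}$ and $1/r\asymp b^{d+3}$.

*Nonlinear terms.* The order-$k$ terms in $v$ of $Q,\gamma,\delta$ are $O(b^k)$. By Lemma 2(i), those of $U$ are $O(b^{d+2-k})$ at the frequencies involved. The operator $Q\mapsto rb[Q(t)-Q(t-1)]$ multiplies these harmonics by $O(rb/K)=O(1/b)$.

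On the pairs of harmonics $(1,1)$ and $(2,-1)$, the bilinear term of $Q$ in $v$ is $O(b^{d+1})$. This follows from Lemma 5, regularity, and $\omega_*-2\pi=O(1/K)$.

So on these two pairs the quadratic term of (12) is that of $-v^2$, up to a factor $1+O(b^2)$. All other quadratic and cubic coefficients are $O(1)$. Since $D(0)=1+o(1)$, we obtain $v_0=O(1)$, $v_2=(1+O(b^2))/D(2z_*)$, and
$$c_1=\frac1{D'(z_*)}\Big(\frac{2+O(b^2)}{D(2z_*)}+O(1)\Big).\tag{17}$$

*Linear terms.* By (13), Cauchy's estimate and (9),
$$D'(z_*)=K\Psi(2\pi i)+O(1)=\frac{KG_*}{2\pi i}\,(1+O(b^2)).$$
For $k=1,2$, equation (13) reads $D(kz_*)=Z_k+1-2\pi ik/K+o(1/K)$, where
$$Z_k=K\,\frac{1-e^{-kz_*}}{kz_*}\,G(kz_*).$$
As in (14), $G(kz_*)=G(2\pi ik)+1/K+o(1/K)$. By (4), $Ab\sim24\pi^4/K$. So (9) gives
$$\frac{Z_2}{Z_1}=\frac{1+e^{-z_*}}2\cdot\frac{G(2z_*)}{G(z_*)}=1+\frac{\pi i}K-\frac{3A}{16\pi^2}+\frac{21\pi i}{8K}+o(1/K).$$
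Since $D(z_*)=0$, we have $Z_1=-1+2\pi i/K+o(1/K)$. Hence
$$D(2z_*)=\frac{3A}{16\pi^2}-\frac{45\pi i}{8K}+o(1/K)=\frac{3A}{16\pi^2}\Big(1-\frac{5ib}{4\pi}+o(b)\Big).$$
By (17), $c_1$ is a positive multiple of $i\,(1+5ib/(4\pi)+o(b))$. Its real part is negative. ∎

The control also excites the critical mode. Indeed, by (11) and Lemma 2(i), the symbol of $\mathcal F$ with respect to $\chi$ at $z_*$ is $\hat m+O(1/(Kb))\ne0$. So that of $\Phi$ is nonzero as well.

From now on $r$ is fixed, and constants may depend on it. Let $\chi_0$ be the tent function of height one on $[0,1/4]$. Since $0<\omega_*<2\pi$, we have $\int\chi_0e^{-z_*t}dt\ne0$.

**Proposition 2.** There is $\lambda_c'>\lambda_c$ such that, for each $\lambda\in(\lambda_c,\lambda_c')$, some $a>0$ has the following property. For every sufficiently small $\eta>0$ there is a time $T_2\ge2$ for which the statement below holds.

Let $v$ be real on $(-\infty,\tau]$, zero for $t<0$, and bounded by $v_*$. Suppose that $|v-\Phi[v,\eta\chi_0]|$ is at most $\eta^2$ up to time $T_2$ and at most $a^4$ afterwards. Then $|v|\le v_*/3$. Moreover, $v$ takes values above $a/2$ and below $-a/2$ in every subinterval of $[T_2,\tau]$ of length $2$.

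*Proof:* Put $a^2=\sigma/|\operatorname{Re}c_1|$, which tends to zero as $\lambda\downarrow\lambda_c$. For small $\eta$ we have $E\le2a^4$. Taking $v_*$ small, (15) gives $L\le C(\sup|w|+E)$ as long as $|y|\le v_*$. By (16),
$$\tfrac d{dt}|w|=\sigma|w|\big(1-|w|^2/a^2\big)+O(L^4+\sigma L^2+LE+|e|).\tag{18}$$

While $|w|\le2a$, the error is $O(a^4)$. The main term has order $a^3$ at $|w|=a/2$ and at $|w|=2a$. So $|w|$ never exceeds $2a$, which gives $|v|\le v_*/3$. Once $|w|$ reaches $a/2$, it stays at least that large. Then $v=2\operatorname{Re}w+O(a^2)$ and $w$ rotates at speed $\omega_*+O(a^2)$, which gives the oscillation.

It remains to show that $|w|$ reaches $a/2$. Let $e_0$ be the linear response of $\Phi$ to $\chi_0$. It decays exponentially, and $\int_0^\infty e_0e^{-z_*t}dt\ne0$. On any fixed interval $[0,T_1]$,
$$w(t)=\frac{\eta e^{z_*t}}{\Delta'(z_*)}\int_0^te^{-z_*u}e_0(u)\,du+O_{T_1}(\eta^2).$$
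For large $T_1$ and then small $\eta$, this gives $|w(T_1)|\ge c\eta$ and $L(T_1)\le C|w(T_1)|$. The constants do not depend on $T_1$ or $\lambda$.

On $[T_1,T_2]$, regularity gives $|e|\le C\eta e^{-T_1/4}+\eta^2$ and $E=O(\eta)$. Choose $a$ small, then $T_1$ large, then $\eta$ small. As long as $|w|\le a/2$ and $L\le C|w|$, the error in (18) is at most $\sigma|w|/4$. So $|w|$ grows at rate at least $\sigma/2$, which preserves the bound on $L$. It reaches $a/2$ by a time $T_2$ that depends only on $\lambda$ and $\eta$. ∎

## IV. THE FINITE SYSTEM IN STEADY STATE

Proposition 2 says that an arbitrarily small push starts the oscillation, while ending it takes a disturbance of fixed size. We now turn this asymmetry into Theorem 1.

Fix $\lambda\in(\lambda_c,\lambda_c')$, and let $\mathbb P$ be the law of the stationary process on $\mathbb R$. Let $\tilde{\mathbb P}$ be the law with the same past before time $0$ and the control $\chi=\eta\chi_0$. Under $\tilde{\mathbb P}$, a task visits a nonempty scheduler with probability $(1+\chi/\lambda)(1-p_0^N)$. The control is switched off if $p_0^N<\hat p_0/2$.

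Each task in $[0,1/4]$ contributes a likelihood ratio with conditional second moment $1+O(\eta^2)$. By Cauchy–Schwarz, every event $\mathcal B$ satisfies
$$\tilde{\mathbb P}(\mathcal B)^2\le e^{C_0\eta^2N}\,\mathbb P(\mathcal B).\tag{19}$$

Define $v^N$ by $b(1+v^N)=\lambda-(\lambda+\chi)(1-p_0^N)$. Outside $[0,1/4]$ it equals $p_0^N/\hat p_0-1$. Let $v=v^N\mathbf 1_{t\ge0}$, and let $\tau$ be the first time at which $|v|>v_*/2$. Call an interval *calm* if $|v^N|\le\zeta$ on it.

**Lemma 8.** For every $\eta'>0$ there are $\zeta,c,C>0$, independent of small $\eta$, with the following property. For large $T$, the event
$$\big\{[-T,0]\text{ is calm, and }|v-\Phi[v,\chi]|>\eta'\text{ somewhere in }[0,\tau\wedge e^{cN}]\big\}$$
has $\tilde{\mathbb P}$-probability at most $C/T+o(1)$ as $N\to\infty$.

*Proof:* See Appendix C. ∎

*Proof of Theorem 1(b):* Apply Lemma 8 with $\eta'=a^4$ to obtain $c$. Choose $\eta$ small enough for Proposition 2 and with $C_0\eta^2<c$. Apply the lemma again with $\eta'=\eta^2$, which we need only on $[0,T_2]$. Take $\zeta<a/2$ small enough for both applications, and take $T\ge T_2$ large.

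Let $\mathcal B$ be the event that $[-T,0]$ is calm but none of its shifts by $2kT$ is calm, for $1\le k\le e^{cN}/(2T)$.

Outside the two exceptional events, Proposition 2 applies to every path that is calm on $[-T,0]$. It gives $\tau>e^{cN}$ and shows that $\mathcal B$ occurs. Hence
$$\tilde{\mathbb P}(\mathcal B)\ge\mathbb P([-T,0]\text{ is calm})-C/T-o(1).$$

On the other hand, the shifts of $\mathcal B$ by $2kT$, for $0\le k\le e^{cN}/(2T)$, are disjoint. Stationarity gives $\mathbb P(\mathcal B)\le2Te^{-cN}$. By (19), $\tilde{\mathbb P}(\mathcal B)\to0$. So the upper limit of the probability of calm is at most $C/T$. ∎

*Proof of Theorem 1(a):* By exchangeability, the covariance in (a) equals $\operatorname{Var}s_1^N+O(1/N)$. Suppose that it tends to zero along a subsequence. Then $s_1^N(t)\to\lambda$ in probability for each $t$. The convergence is uniform on compact intervals, because $s_1^N$ increases only at arrivals.

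The number of busy periods that end in an interval is the number that begin minus the change in $Ns_1^N$. Hence the processes $p^N(\cdot)$ are tight. Every limit is stationary, has mean at most $r$, and solves the equations of Lemma 3.

By that lemma and stationarity, $\|P-\hat P\|_1$ is constant in time and $p_0\|P-\hat P\|_1=0$. If $p_0\equiv0$, then (2) gives $p_j\equiv0$ for every $j$ by induction, which is impossible. So $p\equiv\hat p$. This contradicts (b). ∎

## V. CONCLUSIONS

With constant service times and many servers per scheduler, distributed JIQ-Po$d$ violates asymptotic independence on an interval of loads, for every $d\ge2$. Its mean-field analysis therefore cannot be extended to general service distributions without further hypotheses.

We have not estimated the length of this interval or identified the limiting stationary law. On the rest of the unstable range in Theorem 2, we prove only linear instability. Our results also leave open plain JIQ with general service, where the coefficient $C_d$ vanishes.

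## APPENDIX

### A. Proof of Lemma 1

Let $V_i$ be the workload of server $i$, so that $X_i=\lceil V_i\rceil$. Given the state, the expected queue length of the chosen server is at most the average queue length. The drift of $\sum_iV_i^2$ is therefore at most $-2\varepsilon\sum_iV_i+3N$.

From any set of bounded workloads, the system empties in bounded time with probability bounded below. There are finitely many empty states. They communicate, since a task can take any listed server, which may then join any I-queue.

The Foster–Lyapunov criterion gives a unique stationary law with $\mathbb EV_1\le3/(2\varepsilon)$. Balance of work gives $\mathbb Es_1^N=\lambda$. ∎

### B. Proof of Lemma 6

We have $E=O(L)$ and
$$F=\Phi_2(v,v)+\Phi_3(v,v,v)+e+O(L^4).\tag{20}$$
So $F=O(L^2+E)$. Integrating (15) backward gives, for $u\ge0$,
$$y(t-u)=e^{-i\omega_*u}y(t)+O\big((1+u)(L^2+\sigma L+E)\big),$$
and $v=2\operatorname{Re}y+O(L^2+E)$. The regularity bounds and the measure $\varrho$ absorb any polynomial growth in $u$. Thus (20) gives
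$$F(t)=q(y(t))+O(L^3+\sigma L^2+E),$$
where $q$ is a quadratic form in $(y,\bar y)$.

Insert this into (15) once more. We obtain
$$v(t-u)=2\operatorname{Re}\big(e^{-i\omega_*u}y(t)\big)+q_u(y(t))+O\big((1+u)^2(L^3+\sigma L+E)\big),$$
where the quadratic form $q_u$ has coefficients $O(1+u)$. By (20), $F(t)-e(t)$ is then a polynomial in $(y(t),\bar y(t))$ with terms of degrees two and three, up to an error $O(L^4+\sigma L^2+LE)$.

In the equation for $\dot y$, a monomial $y^k\bar y^l$ with $k-l\ne1$ is removed by subtracting it from $y$ with the factor $1/(i\omega_*(k-l-1))$. We do this first in degree two and then in degree three. Only $|w|^2w$ remains, and the new errors have the same order. All coefficients are continuous in $\lambda$. ∎

### C. Proof of Lemma 8

Let $n$ be a large integer and let $T\ge2n$. Steps 1 and 2 give two properties of typical sample paths. Step 3 shows that these properties force a small residual.

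*Step 1: Old busy periods.* While $|v^N|\le1$, a given server receives probing tasks at rate at most $2db\le1/4$. We can therefore embed these arrivals in independent Poisson processes $\Pi_i$ of rate $1/4$.

Work on the calm event, and let $-n\le t\le\tau$. Suppose that at time $t$ server $i$ is in a busy period older than $k$. Then one of two events holds.

- The server was busy throughout $[-T,-n]$. This requires $X_i(-T)+\Pi_i(-T,-n]\ge T-n$, which has probability $O(1/T)$ by Lemma 1.
- For some $l\ge k$, $\Pi_i(\lceil t\rceil-l-2,\lceil t\rceil]\ge l$. This has probability at most $Ce^{-c'k}$, independently over $i$.

Apply Markov's inequality to the first event. Apply Hoeffding's inequality and a union bound to the second. For small $c=c(n)$, the following then holds outside an event of probability $O(n/T)+o(1)$. For all $k\le n$ and $t\in[-n,\tau\wedge e^{cN}]$, the fraction of servers in busy periods older than $k$ is at most $Ce^{-c'k}+1/n$.

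*Step 2: Martingales.* Divide time into cells of length $1/n$. Consider the following quantities, for $j\le n$:

- the number of arrivals, divided by $N$;
- for each cell, the number of busy periods begun in it that have received at least $j$ further tasks, divided by $N$;
- the I-queue tails $P_j^N$.

Each is a martingale plus the drift prescribed by (5) or (2). In (2), $\gamma\,dt$ is replaced by $d\Gamma^N$, where $N\Gamma^N$ counts completed busy periods.

The jumps are $O(1/N)$. There are $O(N)$ of them per unit time, except with exponentially small probability. Apply Azuma's inequality and a union bound, decreasing $c$ if necessary. With probability $1-o(1)$, all martingale increments over intervals of length at most $n$ in $[-n,e^{cN}]$ are at most $n^{-3}$.

*Step 3: Passage to the limit.* Consider a path with these two properties and a time $t\in[0,\tau\wedge e^{cN}]$. We claim that for $n$ large and $N\ge n$, the residual at $t$ of $v^N\mathbf 1_{[t-n,t]}$ is at most $\eta'/2$.

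Otherwise take counterexamples with $n\to\infty$, and shift each $t$ to $0$. Completions occur an integer time after the start of a busy period. So, up to vanishing errors, the number of completions per server in an interval of length $h<1$ is at most $(k+1)h+Ce^{-c'k}$, for every fixed $k$.

The paths are therefore asymptotically equicontinuous. Along a subsequence, $v^N$, $\chi$, the increments of $\Gamma^N$, and each coordinate of $s^N$ and $p^N$ converge locally uniformly on $(-\infty,0]$.

By Step 2, the starting times of busy periods have limiting density $\alpha$. The limiting density of those with $j$ further tasks solves the triangular birth equations, so it is $\alpha(u)\pi_j(u,t)$. By Step 1, no mass comes from the infinite past. Hence the limit satisfies (5) and (6).

The limit also satisfies $d\Gamma=\alpha\,dt-ds_1=\gamma\,dt$, and so it satisfies (2), with mean at most $r$. By the uniqueness in Lemmas 2 and 4, its residual is zero. Regularity makes $\Phi$ continuous under bounded, locally uniform convergence, so we have a contradiction.

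Finally, replacing $v^N\mathbf 1_{[t-n,t]}$ by $v$ changes $\Phi$ at $t$ by $O(\zeta+e^{-n/4})$. This is below $\eta'/2$ for large $n$ and small $\zeta$. ∎
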